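\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.4cm]{geometry}
\usepackage[hidelinks]{hyperref}

\DeclareMathOperator{\Tr}{Tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\XB}{(X{\,:\,}B)_\rho}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lemm}[theo]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}

\title[Elementary Proofs for Quantum Soft Covering]{Elementary Proofs of the
Error Exponent and Strong Converse Bounds for Quantum Soft Covering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
How much operator theory does quantum soft covering require? Cheng and Gao used
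complex interpolation of noncommutative $L_p$ spaces to bound the expected
trace-distance error of a random codebook by the sandwiched R\'enyi information
of order $\alpha\in(1,2)$. We obtain their bound, with the same constant, from
the spectral theorem and scalar inequalities. The proof truncates eigenvalues and
integrates over the truncation level. It uses no interpolation theorem, smooth
entropy, or data-processing inequality. We also give a short proof of their
one-shot strong converse, with a smaller constant, by testing with a function of
a sum of projections. Both proofs apply to pairwise independent codewords,
countable input alphabets, and separable output spaces. The exponential bounds
for random i.i.d.\ and constant composition codebooks follow.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Let $x\mapsto\rho_B^x$ be a classical-quantum channel, and let $p_X$ be a
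distribution on its input alphabet. Draw a codebook $\cC=(x(1),\dots,x(M))$ whose
entries are independent with law $p_X$. In \emph{quantum soft covering} one
compares the empirical and the true average of the outputs,
\[
 \rho_B^{\cC}:=\frac1M\sum_{m=1}^M\rho_B^{x(m)}
 \qquad\text{and}\qquad
 \rho_B:=\sum_{x}p_X(x)\rho_B^x ,
\]
through the error
\begin{equation}\label{eq:error}
 \varepsilon:=\frac12\,\E_{\cC}\bigl\|\rho_B^{\cC}-\rho_B\bigr\|_1 .
\end{equation}

The classical problem goes back to \cite{Wyn75,HV93}, and the quantum one to
\cite{AW02}. The main theorem of Cheng and Gao \cite[Theorem 1]{CG22} is the
achievability bound
\begin{equation}\label{eq:intro-ach}
 \varepsilon\le 2^{\frac2\alpha-2}\,
 \e^{\frac{\alpha-1}{\alpha}\left(I_\alpha^*\XB-\log M\right)},
 \qquad\alpha\in(1,2),
\end{equation}
which they complement with the strong converse \cite[Theorem 5]{CG22}
\begin{equation}\label{eq:intro-sc}
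 \varepsilon\ge 1-4\,
 \e^{\frac{\alpha-1}{\alpha}\left(I_{2-1/\alpha}^{\downarrow}\XB-\log M\right)},
 \qquad\alpha\in(\tfrac12,1).
\end{equation}
Here $I^*_\alpha$ and $I^\downarrow_\alpha$ are the sandwiched and Petz-type
R\'enyi informations of Section~\ref{sec:notation}. For i.i.d.\ codebooks, finite
alphabets and finite dimensions, both resulting exponents are now known to be
exact \cite{CGLQ26}. The purpose of this paper is to prove the two bounds by
elementary means.

Firstly, we prove \eqref{eq:intro-ach} (Theorem~\ref{theo:ach}). As in
\cite{CG22}, the task is to estimate the Schatten $\alpha$-norm of a centered
random sum, which is easy at $\alpha=1$ and $\alpha=2$. The difficulty lies in
the orders between them. There \cite{CG22} invokes the Riesz--Thorin theorem for
Banach couples, together with the theorem that noncommutative $L_p$ spaces form a
complex interpolation scale. We replace both by the identity
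\begin{equation}\label{eq:intro-id}
 \int_0^\infty\min_{U+V=A}\Bigl\{\|U\|_2^2+t\|V\|_1\Bigr\}\,t^{\alpha-3}\dd t
 =c_\alpha\|A\|_\alpha^\alpha ,
\end{equation}
which is a change of variables once the self-adjoint operator $A$ is
diagonalized. Centering a random operator does not increase the mean of the first
term in the braces, and at most doubles the mean of the second. It therefore
replaces $t$ by $2t$, and this gives exactly the constant in
\eqref{eq:intro-ach}.

The scalar form of \eqref{eq:intro-id} is Peetre's device from real interpolation
\cite{Pee70}, \cite[\S5.2]{BL76}, and passing from operators to their spectra is
standard in that subject \cite{PS75}. Splitting into a part controlled by its
variance and a part controlled by its mean is also customary in classical soft
covering \cite{Hay06,Cuf13}. Our observation is that these ideas give the quantum
bound in a few lines and with no loss.

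Secondly, we prove \eqref{eq:intro-sc} with the constant $4$ lowered to
$2^{2/\alpha-2}$ (Theorem~\ref{theo:sc}). The argument of \cite{CG22} uses a
pretty-good measurement, a trace inequality from \cite{SGC22}, and the operator
Jensen inequality. We attach a projection to each codeword, add the projections
to get an operator $N$, and test with $\min\{3N,\one\}$. This test lies between
two linear combinations of the projections, so the codebook average is immediate.
The inequality of Audenaert \emph{et al.} \cite{ACM07}, whose short proof by Ozawa
we include, finishes the argument. Tests built from sums of projections are
familiar from the Hayashi--Nagaoka inequality \cite{HN03} and the quantum OR
lemma \cite{HLM17}.

Several recent works also avoid complex interpolation. Regula and Tomamichel
\cite{RT26} strengthened Dupuis's bounds \cite{Dup23} for privacy amplification
and decoupling by developing a measured smooth collision divergence. Regula and
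Cheng \cite{RC26} simplified the derivation for privacy amplification through a
quadratically constrained testing problem, and gave a one-shot strong converse
based on the pretty-good measurement technique. The smoothing method is applied
in \cite[Corollary 5]{Chi26} to convex splitting, which contains soft covering,
with the prefactor of \eqref{eq:intro-ach}. The shortest alternative we know
starts from a lemma of Wilde \cite[Lemma 3.2]{Wil26}. That lemma compresses the
optimal test, by conditional expectations and an operator Bessel inequality, to an
observable on $XB$ with norm at most $1$ and second moment at most $1/(4M)$.
Measuring this observable and applying H\"older's inequality bounds $\varepsilon$
by a measured R\'enyi divergence.

These achievability arguments thus produce measured divergences, from which the
sandwiched divergence is reached by a further theorem, the data-processing
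inequality. Our proof of \eqref{eq:intro-ach} constructs no test and uses nothing
about the sandwiched divergence beyond its definition. It does not yield their
refinement to measured divergences.

Section~\ref{sec:notation} fixes the notation. Section~\ref{sec:ach} treats
achievability and Section~\ref{sec:sc} the strong converse, each with its
$n$-shot consequences. Section~\ref{sec:conclusions} contains closing remarks.

\section{Notation and Information Quantities}\label{sec:notation}

The alphabet $\cX$ is finite or countable, and letters of probability zero are
discarded. The output Hilbert space is separable. We write $S_p$ for the Schatten
class with norm $\|A\|_p=(\Tr|A|^p)^{1/p}$, and $A_+$ for the positive part of a
self-adjoint operator. We abbreviate $\rho_x:=\rho_B^x$, and $\E_x$ is the
expectation over $x\sim p_X$. From now on, the codewords need only be
\emph{pairwise} independent.

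Let $\rho$ and $\sigma$ be states. For $\alpha\in(0,1)$, the Petz divergence
\cite{Pet86} is
$D_\alpha(\rho\|\sigma):=\frac1{\alpha-1}\log\Tr[\rho^\alpha\sigma^{1-\alpha}]$.
For $\alpha>1$, the sandwiched divergence \cite{MDS13,WWY14} is
\begin{equation}\label{eq:sandwiched}
 D_\alpha^*(\rho\|\sigma):=\frac1{\alpha-1}\log\|Y\|_\alpha^\alpha,
 \qquad
 Y=\sigma^{\frac{1-\alpha}{2\alpha}}\rho\,\sigma^{\frac{1-\alpha}{2\alpha}} .
\end{equation}
As usual, this means that $Y\in S_\alpha$ is the positive operator on the support
of $\sigma$ with
$\rho=\sigma^{\frac{\alpha-1}{2\alpha}}Y\sigma^{\frac{\alpha-1}{2\alpha}}$. The
divergence is $+\infty$ if there is no such operator.

The sandwiched R\'enyi and Augustin informations are
\[
 I_\alpha^*\XB:=\inf_\sigma\frac1{\alpha-1}
   \log\E_x\,\e^{(\alpha-1)D_\alpha^*(\rho_x\|\sigma)},
 \qquad
 \breve I_\alpha^*\XB:=\inf_\sigma\E_x\,D_\alpha^*(\rho_x\|\sigma),
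\]
where $\sigma$ ranges over the states on $B$. Their Petz-type counterparts are
\[
 I_\alpha^\downarrow\XB:=\frac1{\alpha-1}
   \log\E_x\Tr\bigl[\rho_x^\alpha\rho_B^{1-\alpha}\bigr],
 \qquad
 \breve I_\alpha^\downarrow\XB:=\E_x\,D_\alpha(\rho_x\|\rho_B).
\]

\section{Achievability}\label{sec:ach}

This section proves the main theorem of \cite{CG22}.

\begin{theo}[One-shot achievability]\label{theo:ach}
For $M$ pairwise independent codewords with law $p_X$ and every
$\alpha\in(1,2)$,
\[
 \frac12\,\E_{\cC}\bigl\|\rho_B^{\cC}-\rho_B\bigr\|_1
 \le 2^{\frac2\alpha-2}\,
 \e^{\frac{\alpha-1}{\alpha}\left(I_\alpha^*\XB-\log M\right)} .
\]
\end{theo}

The only preparation is the identity \eqref{eq:intro-id}. For $t>0$ and a
self-adjoint operator $A$, put
\[
 \Phi_t(A):=\inf\bigl\{\|U\|_2^2+t\|V\|_1\;:\;
 A=U+V,\ U=U^*,\ V=V^*\bigr\}.
\]

\begin{lemm}\label{lemm:split}
Let $\alpha\in(1,2)$. There is a constant $c_\alpha\in(0,\infty)$ such that every
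self-adjoint $A\in S_\alpha$ satisfies
\[
 \int_0^\infty\Phi_t(A)\,t^{\alpha-3}\dd t=c_\alpha\|A\|_\alpha^\alpha .
\]
Moreover, the infimum defining $\Phi_t(A)$ is attained.
\end{lemm}

\begin{proof}
For real $a$, let $\phi_t(a):=\min_{u+v=a}\{u^2+t|v|\}$. Write
$A=\sum_ja_j|j\rangle\langle j|$ in an orthonormal eigenbasis. If $A=U+V$, then
$a_j=U_{jj}+V_{jj}$, and so
\[
 \sum_j\phi_t(a_j)\le\sum_jU_{jj}^2+t\sum_j|V_{jj}|\le\|U\|_2^2+t\|V\|_1 .
\]
Equality holds for the diagonal $U$ and $V$ that split each $a_j$ optimally, that
is, when $U$ truncates the eigenvalues of $A$ to $[-t/2,t/2]$. Hence
$\Phi_t(A)=\sum_j\phi_t(a_j)$.

For $a\ne0$ we have $\phi_t(a)=a^2\phi_{t/|a|}(1)$, and substituting $t=|a|\tau$
gives
\[
 \int_0^\infty\phi_t(a)\,t^{\alpha-3}\dd t=c_\alpha|a|^\alpha,
 \qquad
 c_\alpha:=\int_0^\infty\phi_\tau(1)\,\tau^{\alpha-3}\dd\tau .
\]
Here $0<c_\alpha<\infty$, since $0<\phi_\tau(1)\le\min\{\tau,1\}$ and
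$1<\alpha<2$. Now sum over the eigenvalues.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:ach}]
Put $r:=1-1/\alpha$. Fix a state $\sigma$ such that
$\rho_x=\sigma^{r/2}Y_x\sigma^{r/2}$ as in \eqref{eq:sandwiched}, with
$\E_x\|Y_x\|_\alpha^\alpha<\infty$. If there is none, the bound is trivial.
Consider the centered sum and its spectral decomposition,
\[
 Z:=\sum_{m=1}^M\bigl(Y_{x(m)}-\E_xY_x\bigr)=\sum_jz_j|j\rangle\langle j| .
\]
Then $M(\rho_B^{\cC}-\rho_B)=\sum_jz_j\,\sigma^{r/2}|j\rangle\langle j|\sigma^{r/2}$.
The triangle inequality, followed by the scalar Jensen and H\"older inequalities,
gives
\begin{equation}\label{eq:holder}
 M\bigl\|\rho_B^{\cC}-\rho_B\bigr\|_1
 \le\sum_j|z_j|\,\langle j|\sigma^r|j\rangle
 \le\sum_j|z_j|\,\langle j|\sigma|j\rangle^r
 \le\|Z\|_\alpha .
\end{equation}

For $t>0$, let $Y_x=U_x+V_x$ attain $\Phi_{2t}(Y_x)$, and split $Z$ accordingly.
Then
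\begin{equation}\label{eq:key}
\begin{split}
 \E_{\cC}\,\Phi_t(Z)
 &\le\E_{\cC}\Bigl\|\sum_m\bigl(U_{x(m)}-\E_xU_x\bigr)\Bigr\|_2^2
   +t\,\E_{\cC}\Bigl\|\sum_m\bigl(V_{x(m)}-\E_xV_x\bigr)\Bigr\|_1\\
 &\le M\,\E_x\|U_x\|_2^2+2tM\,\E_x\|V_x\|_1
 =M\,\E_x\,\Phi_{2t}(Y_x).
\end{split}
\end{equation}
Indeed, the first term equals $M(\E_x\|U_x\|_2^2-\|\E_xU_x\|_2^2)$ by pairwise
independence, and the second is bounded by the triangle inequality. Integrating
\eqref{eq:key} against $t^{\alpha-3}\dd t$ and applying Lemma~\ref{lemm:split} on
both sides yields
\begin{equation}\label{eq:moment}
 \E_{\cC}\|Z\|_\alpha^\alpha\le2^{2-\alpha}M\,\E_x\|Y_x\|_\alpha^\alpha .
\end{equation}
By \eqref{eq:holder}, Jensen's inequality and \eqref{eq:moment},
\[
 \varepsilon\le\frac1{2M}\bigl(\E_{\cC}\|Z\|_\alpha^\alpha\bigr)^{1/\alpha}
 \le2^{\frac2\alpha-2}M^{-r}\bigl(\E_x\|Y_x\|_\alpha^\alpha\bigr)^{1/\alpha}.
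\]
The infimum of the last factor over $\sigma$ is $\e^{rI_\alpha^*\XB}$.
\end{proof}

\begin{remark}
Infinite alphabets and dimensions need no approximation argument. Since
$\phi_t(a)\le\min\{a^2,t|a|\}\le t^{2-\alpha}|a|^\alpha$, the right-hand side of
\eqref{eq:key} is finite. Thus the series $\E_xY_x$, $\E_xU_x$ and $\E_xV_x$
converge absolutely in $S_\alpha$, $S_2$ and $S_1$, respectively. The integral in
$t$ is exchanged only with sums of nonnegative terms.
\end{remark}

\begin{remark}
Inequality \eqref{eq:moment} is an operator inequality of von Bahr--Esseen type
\cite{vBE65}. It is the estimate that \cite[Lemma 2]{CG22} supplies by complex
interpolation. The reduction \eqref{eq:holder} is also from \cite{CG22}, where it
is derived from H\"older's inequality for Schatten norms.
\end{remark}

\subsection{Random I.I.D.\ Codebook}

For $n$ uses of the channel, a word $x^n$ has output
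$\rho_{x^n}:=\rho_{x_1}\otimes\dots\otimes\rho_{x_n}$, and the rate of the
codebook is $R:=\frac1n\log M$. Let $\varepsilon_n$ be the error \eqref{eq:error}
when the codewords have law $p_X^{\otimes n}$. The target state is then
$\rho_B^{\otimes n}$.

\begin{prop}[Achievability for i.i.d.\ codebooks]\label{prop:ach-iid}
For every $n\ge1$,
\[
 \varepsilon_n\le\exp\Bigl\{-n\sup_{\alpha\in(1,2)}\tfrac{\alpha-1}{\alpha}
 \bigl(R-I_\alpha^*\XB\bigr)\Bigr\}.
\]
\end{prop}

\begin{proof}
Definition \eqref{eq:sandwiched} gives
\begin{equation}\label{eq:product}
 D_\alpha^*(\rho_{x^n}\|\sigma^{\otimes n})
 =\sum_{i=1}^nD_\alpha^*(\rho_{x_i}\|\sigma).
\end{equation}
Restricting the infimum to the states $\sigma^{\otimes n}$ therefore bounds the
$n$-shot R\'enyi information by $nI_\alpha^*\XB$. Apply Theorem~\ref{theo:ach},
whose prefactor is at most $1$.
\end{proof}

\subsection{Random Constant Composition Codebook}

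Suppose that every $np_X(x)$ is an integer. Let $\breve p_{X^n}$ be uniform on the
set $T_p^n$ of words in which each letter $x$ occurs $np_X(x)$ times. Let
$\breve\varepsilon_n$ be the error \eqref{eq:error} when the codewords have law
$\breve p_{X^n}$. The target state is now
$\breve\rho_{B^n}:=\sum_{x^n}\breve p_{X^n}(x^n)\rho_{x^n}$.

\begin{prop}[Achievability for constant composition codebooks]\label{prop:ach-cc}
If every $np_X(x)$ is an integer, then
\[
 \breve\varepsilon_n\le\exp\Bigl\{-n\sup_{\alpha\in(1,2)}\tfrac{\alpha-1}{\alpha}
 \bigl(R-\breve I_\alpha^*\XB\bigr)\Bigr\}.
\]
\end{prop}

\begin{proof}
On $T_p^n$, the sum in \eqref{eq:product} has the constant value
$n\,\E_xD_\alpha^*(\rho_x\|\sigma)$. Hence the R\'enyi information for the prior
$\breve p_{X^n}$ is at most $n\breve I_\alpha^*\XB$, and Theorem~\ref{theo:ach}
applies as before.
\end{proof}

\section{Strong Converse}\label{sec:sc}

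The next theorem implies \eqref{eq:intro-sc}, because $2^{2/\alpha-2}<4$ for
$\alpha>1/2$.

\begin{theo}[One-shot strong converse]\label{theo:sc}
For $M$ pairwise independent codewords with law $p_X$ and every
$\alpha\in(\frac12,1)$,
\[
 \frac12\,\E_{\cC}\bigl\|\rho_B^{\cC}-\rho_B\bigr\|_1
 \ge1-2^{\frac2\alpha-2}\,
 \e^{\frac{\alpha-1}{\alpha}\left(I_{2-1/\alpha}^{\downarrow}\XB-\log M\right)} .
\]
\end{theo}

\begin{proof}
Let $P_x$ be the projection onto the support of $(\rho_x-4M\rho_B)_+$. Put
$N:=\sum_mP_{x(m)}$, and define $\Pi:=\min\{3N,\one\}$ by functional calculus. For
$u\ge0$ we have $\min\{3u,1\}\ge\frac{4u}{1+u}-u$, because $1+u\ge1$ and
$(1+u)^2\ge4u$. Since inversion reverses the operator order, for each $m$,
\[
 N(\one+N)^{-1}=\one-(\one+N)^{-1}\ge\one-(\one+P_{x(m)})^{-1}=\tfrac12P_{x(m)} .
\]
Thus $\Pi\ge2P_{x(m)}-N$, and we have the two linear bounds
\begin{equation}\label{eq:linear}
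 P_{x(m)}-\sum_{k\ne m}P_{x(k)}\;\le\;\Pi\;\le\;3\sum_kP_{x(k)} .
\end{equation}

As $0\le\Pi\le\one$, the trace distance is at least
$\Tr[(\rho_B^{\cC}-\rho_B)\Pi]$. For $k\ne m$, pairwise independence gives
$\E_{\cC}\Tr[\rho_{x(m)}P_{x(k)}]=\E_x\Tr[\rho_BP_x]$. Hence, by
\eqref{eq:linear},
\begin{align*}
 \varepsilon
 &\ge\frac1M\sum_m\E_{\cC}\Tr[\rho_{x(m)}\Pi]-\E_{\cC}\Tr[\rho_B\Pi]\\
 &\ge\E_x\Tr[\rho_xP_x]-(M-1+3M)\,\E_x\Tr[\rho_BP_x]\\
 &\ge\E_x\Tr\bigl[(\rho_x-4M\rho_B)_+\bigr].
\end{align*}
Lemma~\ref{lemm:chernoff} below now gives
\begin{equation}\label{eq:sc-s}
 \varepsilon\ge1-(4M)^s\,\E_x\Tr\bigl[\rho_x^{1-s}\rho_B^s\bigr],
 \qquad s\in(0,1).
\end{equation}
This is the assertion for $s=(1-\alpha)/\alpha$.
\end{proof}

\begin{lemm}[Audenaert \emph{et al.} \cite{ACM07}]\label{lemm:chernoff}
Positive trace-class operators $K$ and $L$ satisfy
$\Tr[(K-L)_+]\ge\Tr K-\Tr[K^{1-s}L^s]$ for all $s\in(0,1)$.
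\end{lemm}

\begin{proof}
We repeat Ozawa's argument; see \cite{Oga10}. The operator $J:=L+(K-L)_+$
dominates both $K$ and $L$. Powers with exponent in $(0,1)$ preserve the operator
order (the L\"owner--Heinz inequality), so
\[
 \Tr\bigl[K^{1-s}(K^s-L^s)\bigr]
 \le\Tr\bigl[K^{1-s}(J^s-L^s)\bigr]
 \le\Tr\bigl[J^{1-s}(J^s-L^s)\bigr]
 \le\Tr[J-L].\qedhere
\]
\end{proof}

\subsection{Random I.I.D.\ Codebook}

The one-shot bound applies directly to the product channel.

\begin{prop}[Strong converse for i.i.d.\ codebooks]\label{prop:sc-iid}
For every $n\ge1$,
\[
 \varepsilon_n\ge1-4\exp\Bigl\{-n\sup_{\alpha\in(1/2,1)}\tfrac{1-\alpha}{\alpha}
 \bigl(I_{2-1/\alpha}^\downarrow\XB-R\bigr)\Bigr\}.
\]
\end{prop}

\begin{proof}
Under $p_X^{\otimes n}$, the expectation in \eqref{eq:sc-s} factorizes and equals
$\e^{-nsI_{1-s}^\downarrow\XB}$. Use $4^s\le4$ and optimize over
$s=(1-\alpha)/\alpha$.
\end{proof}

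\subsection{Random Constant Composition Codebook}

Here the target state need not be a product, but it is dominated by a polynomial
multiple of one.

\begin{prop}[Strong converse for constant composition codebooks]\label{prop:sc-cc}
If every $np_X(x)$ is an integer and $d$ is the size of the support of $p_X$,
then
\[
 \breve\varepsilon_n\ge1-4(n+1)^d
 \exp\Bigl\{-n\sup_{\alpha\in(1/2,1)}\tfrac{1-\alpha}{\alpha}
 \bigl(\breve I_{2-1/\alpha}^\downarrow\XB-R\bigr)\Bigr\}.
\]
\end{prop}

\begin{proof}
The law $\breve p_{X^n}$ is $p_X^{\otimes n}$ conditioned on $T_p^n$, and
$p_X^{\otimes n}(T_p^n)\ge(n+1)^{-d}$ \cite[Chapter 2]{CK11}. So
$\breve\rho_{B^n}\le(n+1)^d\rho_B^{\otimes n}$. As in \cite{CG22}, we raise this
to the power $s\in(0,1)$ and find, for every $x^n\in T_p^n$,
\[
 \Tr\bigl[\rho_{x^n}^{1-s}\breve\rho_{B^n}^{\,s}\bigr]
 \le(n+1)^{d}\prod_{i=1}^n\Tr\bigl[\rho_{x_i}^{1-s}\rho_B^s\bigr]
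 =(n+1)^{d}\,\e^{-ns\breve I_{1-s}^\downarrow\XB}.
\]
Insert this into \eqref{eq:sc-s} for the prior $\breve p_{X^n}$, and optimize over
$s$.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

Each one-shot bound of \cite{CG22} comes down to one elementary inequality. For
achievability it is \eqref{eq:key}, which compares the random sum at level $t$
with a single summand at level $2t$. For the strong converse it is
\eqref{eq:linear}, an operator substitute for the union bound.
Propositions~\ref{prop:ach-iid}, \ref{prop:ach-cc}, \ref{prop:sc-iid} and
\ref{prop:sc-cc} recover the four exponents of \cite{CG22} at finite blocklength.
That paper goes on to deduce the threshold rate $I\XB$ and moderate deviation
estimates from the behavior of the information quantities near $\alpha=1$. Those
deductions do not depend on how the finite-blocklength bounds are proved, and we
have not repeated them.

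\end{document}
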